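# The accuracy of random walks with amnesia and the cost of reversibility

Claude

*Autonomous unpublished manuscript*

**Summary.** A random walk with amnesia generates a sequence while remembering a suffix of random length. We ask how accurately a walk with $S$ possible memory words can approximate a projection of a finite Markov chain with positive transition probabilities. The relative entropy rate can always be made at most $\exp\{-c(\log S)^2/\log^*S\}$, where $\log^*$ is the iterated logarithm. For an explicit reversible chain, no walk does better than $\exp\{-C(\log S)^2\}$. For the same chain, variable-order Markov models and walks with a reversible parameter attain only polynomial rates. We also give a reversible sequence which is generated exactly by a walk with 15 words, but on which reversible walks incur at least a polynomially decaying error. A superpolynomial loss from enforcing reversibility occurs even for a chain with nonnegative spectrum.

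*Keywords:* Hidden Markov model, reflection positivity, reversibility, total positivity, variable-order Markov model.

## 1. Introduction

A Markov chain observed through a partition of its state space usually has infinite memory. Discretized molecular dynamics simulations are a standard instance. A model which conditions on finitely many contexts is then biased, and its usefulness depends on how quickly the bias falls as contexts are added.

With this application in mind, Bacallado, Pande, Favaro and Trippa (2016) introduced the random walk with amnesia, which at each move either forgets its oldest letter or appends a new one. They proved that a reversible parameter produces a reversible sequence and that reversible variable-order Markov chains arise as special cases. They also constructed a conjugate prior, which was studied further by Bacallado, Sabot and Tarrès (2021). Without the reversibility constraint, the mechanism is that of the non-emitting Markov model of Ristad and Thomas (1997). These authors proved that the model is strictly richer than Markov chains and remarked that it is weaker than hidden Markov models.

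For projections of positive chains, the error of a Markov approximation decays exponentially in its order (Birch, 1962), and hence polynomially in the number of contexts. Sharan et al. (2018) give lower bounds on the order needed for hidden Markov sequences. Such bounds do not apply to walks with amnesia, whose latent length of memory can carry information about letters already forgotten. We know of no published rate for these walks other than the one inherited from Markov chains.

Our main result determines the worst-case rate over projections of positive chains, up to an iterated logarithm in the exponent (Propositions 1 and 2). An error $\epsilon$ is always attainable with $\exp\{(\log 1/\epsilon)^{1/2+o(1)}\}$ memory words, and some reversible chains require this many. We then give reversible sequences for which reversible walks cannot attain this rate (Propositions 3 and 4). Thus constraining the latent walk to be reversible can add bias even when the data are exactly reversible.

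We note that obstructions to hidden reversibility are known for other models. For example, Aznagulov (2026) bounds the entropy production of hidden jump processes by symmetrizing their flows and testing their sojourn times. Our proof of Proposition 3 has a similar outline, with a test based on reflection positivity (Fröhlich et al., 1978).

## 2. Approximation by walks with amnesia

### 2.1. Size and accuracy

Let $\mathcal X$ be a finite alphabet with at least two letters. We write $|u|$ for the length of a word and $\bar u$ for its reversal. For matrices indexed by letters, $M_w=M_{w_1}\cdots M_{w_{|w|}}$. Positive constants $c,C$ may depend on the sequence being approximated and may change from line to line.

**Definition 1** *A walk with amnesia of size $S$ is an irreducible Markov chain $(U_\tau)$, with any initial law, on a set $V$ of $S$ words. Each move either appends a letter, $u\to ua$, or forgets one, $au\to u$. Its output is the sequence of appended letters. The walk is reversible if $V$ is closed under reversal and its kernel $p$ and stationary law $\varpi$ satisfy*
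$$\varpi(u)p(u,u')=\varpi(\bar u')p(\bar u',\bar u).\tag{1}$$

This is the model of Bacallado et al. (2016) with the deterministic transitions removed, and (1) is their equation (4). Summing (1) gives $\varpi(u)=\varpi(\bar u)$. We put no restriction on the lengths of the words. A walk of size $S$ has at most $|\mathcal X|S$ free transition probabilities.

For a stationary law $P$ and an output law $Q$, with marginals $P_N$ and $Q_N$ on $N$ letters, let
$$D(P\|Q)=\limsup_{N\to\infty}N^{-1}\mathrm{KL}(P_N\|Q_N).$$
Let $D_S(P)$ be its infimum over walks of size at most $S$, and $D^{\rm rev}_S(P)$ the infimum over the reversible ones. Let $D_S^{\rm vo}(P)$ be the infimum over variable-order Markov chains with at most $S$ contexts.

**Definition 2** *A projected chain is the image, under a map onto $\mathcal X$, of a stationary Markov chain on $d<\infty$ states whose transition matrix $K$ has smallest entry $\kappa>0$.*

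Let $\pi$ be the stationary law of $K$. Obtain $M_a$ from $K$ by setting to zero the rows of states which are not mapped to $a$. Then $P(w)=\pi M_w\mathbf 1$. For a positive probability vector $\nu$, define the filter $\Phi_w(\nu)=\nu M_w/(\nu M_w\mathbf 1)$. Its entries are at least $\kappa$ when $w$ is nonempty. There is also a $\rho\in(0,1)$ such that, for all $\nu,\nu',w$,
$$\|\Phi_w(\nu)-\Phi_w(\nu')\|\le C\rho^{|w|};\tag{2}$$
see Cappé et al. (2005, Chapter 4).

The $n$th-order Markov approximation of $P$ is a walk on $\mathcal X^n\cup\mathcal X^{n+1}$, and it is reversible if $P$ is. By (2), every reversible projected chain therefore satisfies
$$D_S^{\rm vo}(P),\ D_S^{\rm rev}(P)\le CS^{-c}.\tag{3}$$

### 2.2. Three reversible sequences

In each example $P(w)=\mathbf 1^\top G_w\mathbf 1/\mathbf 1^\top\mathbf 1$ for the matrices given. Fix $\gamma\in(0,1)$.

**Example 1** A chain on $\{0,1\}$ with transition matrix $T$ changes state with probability $1/(1+\gamma)$. Each state is reported correctly with probability $(1+\gamma)/2$, independently. The pairs (state, report) form a reversible chain with positive transition probabilities, so the reports are a projected chain. Here $G_a=\mathrm{diag}(E_{a0},E_{a1})T$, where $E_{ai}$ is the probability of reporting $a$ in state $i$.

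**Example 2** Let
$$G_0=\begin{pmatrix}(1-\gamma)/2&\gamma\\0&(1-\gamma)/2\end{pmatrix},\qquad G_1=G_0^\top .$$
Exchanging the two coordinates transposes each matrix, so $P$ is reversible. It is the output of the following walk on the 15 binary words of length at most 3.

- The empty word appends a fair bit.
- A word of length 1 appends 0 with probability $\gamma$, and otherwise forgets.
- A word of length 2 forgets with probability $2\gamma/(1+\gamma)$ if it ends in 1, and never if it ends in 0. If it does not forget, it appends 1 with probability $(1+\gamma)/2$ and 0 otherwise.
- A word of length 3 forgets.

The first coordinate corresponds to holding one letter, and the second to holding two letters after deciding not to forget. The walk starts from 0 or 00 with equal probabilities.

In both examples, put $H(w)=[P(awb)]_{a,b\in\{0,1\}}$. Then $H(w)=LG_wL'$ for fixed matrices with $\det L\det L'<0$. Also $\det G_a$ equals $-(1-\gamma)^2/4$ in Example 1 and $(1-\gamma)^2/4$ in Example 2. Hence
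$$|\det H(w)|=c\Big(\frac{1-\gamma}2\Big)^{2|w|},\qquad P(w)\le\Big(\frac{1+\gamma}2\Big)^{|w|},\qquad \det H(w)<0\ \text{ for even }|w|.\tag{4}$$

**Example 3** Choose positive definite $2\times2$ matrices $B_2,B_3,B_4$ whose product is a rotation by an angle $\alpha$, with $\alpha/\pi$ a quadratic irrational. To obtain them, let $B_4$ cancel the positive factor in the polar decomposition of $B_2B_3$. The resulting angle is continuous in $(B_2,B_3)$ and vanishes only for commuting pairs, so its values fill an interval.

Set $B_0=B_1=I$. Let $\Omega$ be the $3\times3$ matrix with all entries $1/3$, and let the columns of $Y$ be an orthonormal basis of $\mathbf 1^\perp$. On $\mathcal X=\{0,\dots,7\}$ define
$$G_a=\frac{\Omega+\theta YB_aY^\top}{8+\theta}\quad(a\le4),\qquad G_{4+i}=\frac{\Omega+\theta e_ie_i^\top}{8+\theta}\quad(i=1,2,3).$$
Fix $\theta>0$ small enough that every $G_a^{1/2}$ has positive entries. With $s_a=G_a^{1/2}\mathbf 1$, the law $P$ is the projection of the 24-state chain
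$$K\{(a,i),(b,j)\}=(G_a^{1/2}G_b^{1/2})_{ij}\,s_{bj}/s_{ai}.$$
This chain is reversible with respect to $s_{ai}^2/3$. Its spectrum is nonnegative because $K$ is similar to a Gram matrix. Defining $H(w)$ with $a,b\in\{5,6,7\}$, we again have $H(w)=LG_wL'$ with $L,L'$ invertible.

## 3. An accurate walk with few words

**Proposition 1** *Let $P$ be a projected chain. For all large $S$ there are a walk of size at most $S$ and a constant $C_S$ such that, for every $N$ and $z\in\mathcal X^N$,*
$$\log\frac{P(z)}{Q(z)}\le C_S+N\exp\Big\{-c\frac{(\log S)^2}{\log^*S}\Big\}.$$
*In particular, $D_S(P)\le\exp\{-c(\log S)^2/\log^*S\}$.*

The walk will cut its output into long blocks. At the end of a block, the filter differs only slightly from a function of the visible letters. The walker records this difference without bias in the length of its memory. The main error occurs when the memory overflows, which requires a long run of unlikely events.

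We use two lemmas, proved in the Appendix. The first is a form of locally consistent parsing; compare Birenzwige et al. (2020). Given $\ell$, call a position $t$ of a two-sided sequence *aperiodic* if $z_{t-2\ell}\cdots z_t$ has no period at most $\ell$.

**Lemma 1** *Let $\ell$ be a large power of two and $R=\lceil C\ell\log^*\ell\rceil\ge4\ell$. There is a shift-invariant rule which decides from $z_{t-R}\cdots z_{t+R}$ whether to mark $t$, with the following properties. Marks are aperiodic and at least $\ell$ apart, and every aperiodic position is within $2\ell$ of a mark.*

The second is a corner-cutting factorization, of the kind studied by Goodman and Micchelli (1988).

**Lemma 2** *Fix $k\ge1$ and let $\psi_j=(-1)^j(1,j,\dots,j^{k-1})$. There is a $C$ such that the following holds for $R\ge2$ and any $x_0,\dots,x_R\in\mathbb R^k$ of norm at most $R^{-C}$. There are points $x_i^h$, for $0\le h\le k$ and $0\le i\le R+h$, such that $x_i^0=x_i$, $x_i^k=\psi_i$, and each $x_i^{h-1}$ is a convex combination of $x_i^h$ and $x_{i+1}^h$.*

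*Proof of Proposition 1.* Take $\ell$ large and $R$ as in Lemma 1. Put $k=d-1$ and $q=\rho^{\ell/4}$, and identify $\mathbb R^k$ with the vectors in $\mathbb R^d$ whose entries sum to zero.

*Step 1: the words.* Call $s$ a *checkpoint* if $s-R$ is marked. This depends only on $z_{s-2R}\cdots z_s$. Call $t$ *active* if $[t-2R,t]$ contains an aperiodic position. This depends only on $z_{t-3R}\cdots z_t$. Every position within $R$ of a checkpoint is active, and every active position is within $2R$ of a checkpoint.

Define the *weight* of a word $u$ as the larger of $|u|-R^2$ and the number of active positions of $u$ after its first $3R$ letters. Forgetting lowers the weight by 0 or 1. Let $V$ consist of the words with weight in $[10R,12R+1]$. Appending to such a word raises the weight by 0 or 1, and by exactly 1 if the new position is active.

We claim that $|V|\le e^{CR}$. Maximal runs of active positions have length greater than $2R$, so the counted active positions of $u\in V$ form at most eight intervals. At an inactive position $t$, the preceding $2\ell$ letters determine $z_t$. Indeed, if two continuations have periods $j,j'\le\ell$, then $z_{t-j}=z_{t-j-j'}=z_{t-j'}$. Thus $u$ is specified by its length, the eight intervals and at most $15R+1$ letters.

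Now place $u\in V$ in any two-sided sequence, ending at time $t$. If $s^-$ is the second most recent checkpoint, then $[s^-,t]$ contains at most $8R+2$ active positions. The same bound holds for $(-\infty,t]$ if there is no such checkpoint. Consequently,
$$|u|\ge R^2+10R,\quad\text{or } s^-\text{ exists and }u\text{ contains }z_{s^--2R}\cdots z_t.\tag{5}$$

*Step 2: the labels.* At a checkpoint $s$, put $\mu=\Phi_{z_{s-\ell+1}\cdots z_s}(\pi)$ and $\chi_j^k=\mu+q^2\psi_j$ for $0\le j\le R+k$. Define $\phi_i=\phi_i(s)$ by
$$\phi_0=\chi_0^k,\qquad \chi_i^k=(1-q)\chi_{i-1}^k+q\phi_i\quad(1\le i\le R).\tag{6}$$
These vectors are within $O(qR^k)$ of $\mu$. For large $\ell$ they are therefore probability vectors with entries at least $\kappa/2$.

For any time $t$, let $s$ be the last checkpoint strictly before $t$. If it exists and $t-s\le R^2$, set $b_i(t)=\Phi_{z_{s+1}\cdots z_t}(\phi_i(s))$. Otherwise set $b_i(t)=\Phi_{z_{t-R^2+1}\cdots z_t}(\pi)$.

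Checkpoints are at least $\ell$ apart, so (2) gives $\|b_i(s)-\mu\|\le Cq^4$ at each checkpoint $s$. Apply Lemma 2 to $x_i=(b_i(s)-\mu)/q^2$. We obtain probability vectors $\chi_i^h=\mu+q^2x_i^h$, with entries at least $\kappa/2$, and numbers $\lambda_i^h\in[0,1]$ such that
$$\chi_i^0=b_i(s),\qquad \chi_i^{h-1}=(1-\lambda_i^h)\chi_i^h+\lambda_i^h\chi_{i+1}^h.\tag{7}$$

A word of weight $10R+2i$ is a *lower* word of *level* $i$. A word of weight $10R+2i+1$ is an *upper* word of level $i$. Suppose that $u$ ends at $t$. If there is a checkpoint $s\in[t-2k,t]$, its *phase* is $t-s$, and we write $y=z_{s+1}\cdots z_t$. Otherwise its phase is *late*. Give a word of level $i$ the following label $\nu_u$.

| Phase | Lower word | Upper word |
|---|---|---|
| $2h$, with $0\le h\le k$ | $\Phi_y(\chi_i^h)$ | $\Phi_y(\chi_i^h)$ |
| $2h-1$, with $1\le h\le k$ | $\Phi_y(\chi_i^h)$ | $\Phi_y(\chi_i^{h-1})$ |
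| late | $b_i(t)$ | $b_i(t)$ |

By (5), the phase, the label and the quantities used below are functions of $u$ alone.

*Step 3: the moves.* To *append using $\nu$* is to append $a$ with probability $\nu M_a\mathbf 1$. To *split* according to an identity $\chi=(1-\lambda)\chi'+\lambda\chi''$ is to append using $\Phi_y(\chi'')$ with probability $\lambda\chi''M_y\mathbf 1/(\chi M_y\mathbf 1)$, and otherwise to forget. With these probabilities, $\Phi_y(\chi)$ is the mixture of $\Phi_y(\chi'')$ and $\Phi_y(\chi')$.

The walker forgets whenever this leaves the weight unchanged. At any other word it acts as follows.

- (a) At an upper word of phase $2h-1$ and level $i<R$, it splits according to (7).
- (b) At a lower word of phase $2k$ and level $i\ge1$, it splits according to (6).
- (c) At any other upper word, it forgets.
- (d) At any other lower word, it appends using its label.

All moves stay in $V$. Only (a) raises the level, and an append in (a) always does so because the new position is active.

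Comparing the rules with the table gives three identities. Appending $a$ using $\nu$ leads to the label $\Phi_a(\nu)$. Forgetting in a split leads to the label $\Phi_y(\chi')$. Any other forgetting preserves the label. There are only two exceptions:

- An append more than $R^2$ steps after the previous checkpoint has an error $O(\rho^{R^2})$ in the label, by (2).
- Rule (c) changes the label at level $R$ in an odd phase. We call this an *overflow*.

*Step 4: the likelihood.* Fix an initial word and an output $z_1\cdots z_N$. Put $g(u,t)=\nu_uM_{z_{t+1}\cdots z_N}\mathbf 1>0$ and
$$\Gamma(u,t)=\sum p(u,u')\,g(u',t')/g(u,t).$$
The sum is over the moves consistent with $z$: forgetting, with $t'=t$, and appending $z_{t+1}$, with $t'=t+1$. By Step 3, $\Gamma=1$ apart from the two exceptions. In the first, $\Gamma=1+O(\rho^{R^2})$. In an overflow, $\Gamma\ge\kappa/2$.

Let $\tilde E$ refer to the chain which chooses among these moves with probabilities proportional to the summands, stopped when $t=N$. Telescoping and Jensen's inequality give
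$$Q(z)=g(U_0,0)\,\tilde E\prod\Gamma\ \ge\ \frac\kappa2P(z)\exp\Big(\tilde E\sum\log\Gamma\Big).\tag{8}$$

In this chain a split of type (b) appends with probability at most $2q/\kappa$. Hence, whatever the past, the walker leaves phase $2k$ at a positive level with probability at most $2Rq/\kappa$. Between two such departures its level rises by at most $k$.

An overflow therefore requires each of the last $j=\lfloor R/k\rfloor-1$ departures to have been at a positive level. At most $R$ overflows can occur before there have been $j$ departures. The expected number of overflows is thus at most $R+N(2Rq/\kappa)^j$, and (8) yields
$$\log\{P(z)/Q(z)\}\le CR+Ne^{-c\ell R}.$$
This holds from every initial word, so we may restrict the walk to a closed irreducible class. Finally, take the largest $\ell$ for which the bound in Step 1 is at most $S$. Then $R\asymp\log S$ and $\ell\ge c\log S/\log^*S$. ∎

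## 4. A lower bound for every walk

**Proposition 2** *In Examples 1 and 3, $D_S(P)\ge\exp\{-C(\log S)^2\}$ for all $S\ge2$.*

### 4.1. Reduction to short words

Regard the memory as a window on the sequence of letters. Each move advances its midpoint by $1/2$. Consider a stationary process $(U_\tau)_{\tau\in\mathbb Z}$ on a finite set of words, making the moves of Definition 1. Condition on the event that $|U_0|$ is even, which has probability $1/2$, and number the letters so that each $U_{2t}$ has the form $Z_{t-j+1}\cdots Z_{t+j}$. We call the law of $(Z_t)$ the *centred law*. It is stationary, and $Z_1\cdots Z_m$ is a function of $U_0,\dots,U_{2m}$.

**Lemma 3** *Suppose that $P$ is stationary and that a walk on $V$ has $D(P\|Q)=D<\infty$. There is a stationary walk on a subset of $V$, possibly reducible, whose centred law $Q'$ satisfies*
$$\mathrm{KL}(P_m\|Q'_m)\le2mD\qquad(m\ge1).\tag{9}$$
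*If $P$ and the original walk are reversible, the new walk can be chosen to satisfy (1).*

*Proof.* Draw $z$ from $P_N$, and run the original walk conditionally on its output beginning with $z$. The relative entropy of this process with respect to the walk is $\mathrm{KL}(P_N\|Q_N)$. Restricting to $2N$ moves, and writing $\mathsf H$ for entropy, we get
$$-\sum_{\tau<2N}E\log p(U_\tau,U_{\tau+1})-\mathsf H(U_0,\dots,U_{2N})\le\mathrm{KL}(P_N\|Q_N).$$
Shift time by a uniform element of $\{0,\dots,2N-1\}$ and take a subsequential limit $\tilde U$. This process is stationary. Its centred law is $P$, because the midpoint visits all but a bounded number of the positions $1,\dots,N$ exactly once. By the chain rule and concavity of conditional entropy, its entropy rate $\mathsf h$ satisfies
$$-E\log p(\tilde U_0,\tilde U_1)-\mathsf h\le D/2.\tag{10}$$

In the reversible case, reversing both time and the words preserves the centred law and $\mathsf h$. By (1) and stationarity, it also preserves the expectation in (10). Since entropy rate is affine, we may replace $\tilde U$ by the equal mixture of itself and its reversal.

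Take the new walk to be the stationary Markov chain with the same law of consecutive pairs as $\tilde U$. In the reversible case it satisfies (1). Over $2m$ moves, the relative entropy of $\tilde U$ with respect to this walk is at most
$$2m\{\mathsf H(\tilde U_1\mid\tilde U_0)-\mathsf h\}\le mD,$$
by (10) and $\mathsf H(\tilde U_1\mid\tilde U_0)\le-E\log p(\tilde U_0,\tilde U_1)$. Conditioning on even length at most doubles this bound. ∎

In particular, Pinsker's inequality gives
$$|P(w)-Q'(w)|^2\le|w|D.\tag{11}$$
From now on we work with the walk supplied by Lemma 3. Probabilities, including $\varpi$, are conditioned on $|U_0|$ being even.

### 4.2. Total positivity

Call a word *absent* if it is not a factor of any memory word. Each factor of a memory word was a suffix of the memory when its last letter was appended. Hence at most $S$ words of any given length fail to be absent.

Let $v,v'$ be absent words of length $n$. If the $2n$ letters around the midpoint are $vv'$, then the memory is a central factor of $vv'$ of length $0,2,\dots$, or $2n-2$. Let $\mathcal C(v,v')$ list those central factors which are states of the walk, in order of length.

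A matrix is *totally nonnegative* if all its minors are nonnegative. A square matrix of this kind has only real nonnegative eigenvalues (Gantmacher and Krein, 2002). The next lemma is the analogue of the total positivity of birth and death chains (Karlin and McGregor, 1959).

**Lemma 4** *Let $v_1,\dots,v_4$ be absent words of length $n$, and let $w$ begin with $v_2$ and end with $v_3$. Then the matrix*
$$A(u,u')=\mathrm{pr}(Z_1\cdots Z_{|w|}=w,\ U_{2|w|}=u'\mid U_0=u),$$
*indexed by $u\in\mathcal C(v_1,v_2)$ and $u'\in\mathcal C(v_3,v_4)$, is totally nonnegative.*

*Proof.* The contributing trajectories are sequences of windows in the fixed word $v_1wv_4$. At each time the midpoint is fixed, so a window is determined by its length. Each move changes the length by one. Thus $A$ is a submatrix of a product of nonnegative bidiagonal matrices, and the Cauchy–Binet formula applies. ∎

*Proof of Proposition 2.* Choose an absent binary word of length $\lfloor\log_2S\rfloor+1$. In Example 1, add a letter if necessary to make its length odd. In Example 3, add the letters $234$. The resulting word $v$ is absent and has length $n\le\log_2S+4$.

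The matrix $G_v$ has an eigenvalue $\lambda$ at distance at least $e^{-Cn}$ from $[0,\infty)$. In Example 1, this is because $\det G_v\le-e^{-Cn}$ and its eigenvalues have modulus at most one. In Example 3, we can take $\lambda=\{\theta/(8+\theta)\}^ne^{\mathrm i\alpha}$.

Apply Lemma 4 with $v_1=\dots=v_4=w=v$. The Markov property at the junctions between copies of $v$ gives vectors $x_a,y_b$ such that
$$Q'(av^{j+2}b)=x_a^\top A^jy_b\qquad(j\ge0).$$
The matrix $A$ is substochastic and totally nonnegative. Its characteristic polynomial $f(t)=\sum_jc_jt^j$ therefore has at most $n$ roots, all in $[0,1]$. It follows that $\sum_j|c_j|\le2^n$ and $|\lambda^2f(\lambda)|\ge e^{-Cn^2}$.

By the Cayley–Hamilton theorem,
$$\sum_jc_j\big[P(av^{j+2}b)-Q'(av^{j+2}b)\big]_{a,b}=LG_v^2f(G_v)L'.$$
The right side has norm at least $e^{-Cn^2}$. Hence $P$ and $Q'$ differ by at least $e^{-Cn^2}$ on some word of length $O(n^2)$, and (11) completes the proof. ∎

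## 5. Lower bounds for reversible walks

### 5.1. Palindromes

Suppose that the walk satisfies (1), and let $v$ be absent. Then $\bar v$ is absent, and every word in $\mathcal C(\bar v,v)$ is a palindrome. For a word $y$, define a vector indexed by this list:
$$\xi_y(u)=\varpi(u)^{1/2}\,\mathrm{pr}(Z_1Z_2\cdots\text{ begins with }vy\mid U_0=u).$$
Given that $U_0$ is a particular palindrome, the letters read outwards on the two sides are independent. By (1) they have the same law. Therefore
$$Q'(\bar y\,\bar v\,v\,y')=\langle\xi_y,\xi_{y'}\rangle.\tag{12}$$

**Proposition 3** *Let $\varepsilon=\log_2\{(1+\gamma)^3/(1-\gamma)^4\}$, which tends to zero with $\gamma$. In Examples 1 and 2, for all $S\ge2$,*
$$D_S^{\rm rev}(P)\ge\frac{c\,S^{-1-2\varepsilon}}{\log S},\qquad D_S^{\rm vo}(P)\ge c\,S^{-\varepsilon}.$$

*Proof.* Let $n$ be the least integer with $2^{n-1}\ge S$. At least $2^{n-1}$ words $v$ of length $n$ are absent. For each of them, $\hat H=H(\bar vv)/P(\bar vv)$ is a symmetric probability table. By (4), it has a unit eigenvector $e$ with eigenvalue $-\lambda$, where $|\det\hat H|\le\lambda\le1$.

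Define $g(a\bar vvb)=-\lambda e_ae_b/2$ for these $v$, and let $g=0$ on all other words of length $2n+2$. By (12), $E_{Q'}g\le0$. Under $P$, conditionally on the central word $\bar vv$, the mean of $g$ is $\lambda^2/2$ and $|g|\le\lambda/2$. The variational inequality for relative entropy, together with $\log(1+g)\ge g-g^2$, gives
$$\mathrm{KL}(P_{2n+2}\|Q'_{2n+2})\ge E_P\log(1+g)\ge\sum_{v\text{ absent}}\frac{\{\det H(\bar vv)\}^2}{4P(\bar vv)^3}\ge c\,2^{-n(1+2\varepsilon)}.$$
The first bound follows from (9).

Now consider a variable-order chain with at most $S$ contexts. At least $2^{n-1}$ words $w$ of length $n$ end in a context, since every other word of that length is a suffix of a context. After such a $w$, the prediction ignores the letter preceding $w$. Its expected excess loss is therefore at least the mutual information of the table $H(w)/P(w)$. By Pinsker's inequality, this is at least eight times the squared determinant of the table. Hence
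$$D\ge8\sum_w\frac{\{\det H(w)\}^2}{P(w)^3}\ge c\,2^{-n\varepsilon}.\qquad∎$$

For Example 1, this shows that the polynomial order in (3) cannot be improved. For Example 2, we have $D_{15}(P)=0$ but $D_S^{\rm rev}(P)>0$ for every $S$. So a walk with reversible output need not have a reversible representation of any finite size: the natural converse of Proposition 2 of Bacallado et al. (2016) is false.

### 5.2. Chains with nonnegative spectrum

The preceding test cannot be used in Example 3, where $P$ itself has a representation like (12). Reversible walks nevertheless fall short of Proposition 1.

**Proposition 4** *In Example 3, $D_S^{\rm rev}(P)\ge S^{-C\log\log S}$ for all large $S$.*

Reversibility will force a totally nonnegative matrix and its transpose to share an approximate eigenvector. The following lemma, proved in the Appendix, limits its accuracy.

**Lemma 5** *Let $\alpha/\pi$ be a quadratic irrational. Let $A$ be a totally nonnegative $n\times n$ matrix, $n\ge2$, and let $f\in\mathbb C^n$ be a unit vector. If*
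$$\|Af-e^{\mathrm i\alpha}f\|\le\delta,\qquad\|A^\top f-e^{-\mathrm i\alpha}f\|\le\delta,$$
*then $\delta\ge n^{-Cn}$, where $C$ depends only on $\alpha$.*

*Proof of Proposition 4.* Take an absent word $v\in\{0,1\}^n$ with $n=\lfloor\log_2S\rfloor+1$. Let $\eta$ be the largest value of $|P-Q'|$ on words of length at most $6n+8$.

For $x\in\{234,432\}$, take the matrix of Lemma 4 with $w=vx\bar v$ and both lists equal to $\mathcal C(\bar v,v)$. Multiply its $(u,u')$ entry by $\{\varpi(u)/\varpi(u')\}^{1/2}$, and call the result $A_x$. This matrix is totally nonnegative. By (1) and the Markov property,
$$A_{432}=A_{234}^\top,\qquad A_x\xi_y=\xi_{x\bar vvy}.$$

The vectors $\beta_y=3^{-1/2}G_{vy}\mathbf 1$ satisfy the parallel relations
$$P(\bar y\bar vvy')=\langle\beta_y,\beta_{y'}\rangle,\qquad G_{vx\bar v}\beta_y=\beta_{x\bar vvy}.$$
Consider the nine indices $y$ and $x\bar vvy$ with $y\in\{5,6,7\}$. On these indices the Gram matrices of $\xi$ and $\beta$ differ entrywise by at most $\eta$.

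The vectors $\beta_5,\beta_6,\beta_7$ form a basis in which unit vectors have coordinates of modulus at most $e^{Cn}$. Define a linear map $F$ by $F\beta_y=\xi_y$ on this basis. Expanding squared norms in terms of the Gram matrices gives, for every unit $\zeta\in\mathbb C^3$,
$$\big|\|F\zeta\|^2-1\big|\le e^{Cn}\eta,\qquad\|A_xF\zeta-FG_{vx\bar v}\zeta\|^2\le e^{Cn}\eta.\tag{13}$$

Put $\vartheta=\{\theta/(8+\theta)\}^{2n+3}$. There is a unit $\zeta$ which is an eigenvector of $G_{v234\bar v}$ and of $G_{v432\bar v}$, with eigenvalues $\vartheta e^{\mathrm i\alpha}$ and $\vartheta e^{-\mathrm i\alpha}$. If the bound in (13) exceeds $1/2$, then $\eta\ge e^{-Cn}$. Otherwise Lemma 5 applies to $A_{234}/\vartheta$ and $F\zeta/\|F\zeta\|$, padded with zeros to dimension $n$, with $\delta=e^{Cn}\eta^{1/2}$. In both cases $\eta\ge n^{-Cn}$, and (11) gives the result. ∎

**Remark 1** Two gaps remain. One is the factor $\log^*S$ between the exponents in Propositions 1 and 2, which enters only through Lemma 1. The other is the factor $\log\log S$ between (3) and Proposition 4. The lower bounds concern the stated examples, since some projected chains are represented exactly. All the results concern approximation error and make no claim about estimation from a finite sample.

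## Appendix

*Proof of Lemma 1.* We use the following result of Cole and Vishkin (1986). On a directed path properly coloured with $m$ colours, a maximal independent set can be selected by a rule which inspects only the colours within $O(\log^*m)$ edges of each vertex.

Let $X_0$ be the set of aperiodic positions, and colour $t$ by $z_{t-2\ell}\cdots z_t$. Points of $X_0$ at distance at most $\ell$ have different colours, since otherwise that distance would be a period.

For $0\le h<\log_2\ell$, join consecutive points of $X_h$ whose distance is less than $2^{h+1}$. Let $X_{h+1}$ be the maximal independent set selected on the resulting paths. By induction, the points of $X_h$ are at least $2^h$ apart, and each is within $2^{h+1}$ of $X_{h+1}$. Mark the points of $X_{\log_2\ell}$. Stage $h$ enlarges the radius of dependence by $O(2^h\log^*\ell)$, and summing over $h$ proves the claims. ∎

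*Proof of Lemma 2.* Call an $(R+1)\times(R+h+1)$ matrix an *$h$-band* if row $i$ is supported on columns $i,\dots,i+h$ and sums to one. Let $T_h$ be the $h$-band whose rows have entries $2^{-h}\binom hj$.

Up to scale, the binomial coefficients give the only linear relation among $\psi_i,\dots,\psi_{i+k}$. Their sum is nonzero, so the integer matrix with rows $(1,\psi_{i+j})$, $0\le j\le k$, is nonsingular. Cramer's rule gives a $k$-band $T$ with $T\psi=x$ and $\|T-T_k\|\le R^{O(1)}\max_i\|x_i\|$.

Suppose that an $h$-band $T$ is within $\eta$ of $T_h$, where $\eta$ is a sufficiently small inverse power of $R$. Solve $Ty=0$ with $y_j=(-1)^j$ for $j<h$. The matrix $T_h$ annihilates the alternating vector. Its last $R+1$ columns form a triangular matrix whose inverse has entries $O(R^{h-1})$. Hence $|y_j-(-1)^j|\le R^{O(1)}\eta$ for every $j$.

Let $B$ be the $(R+h)\times(R+h+1)$ stochastic bidiagonal matrix with $By=0$. Its nonzero entries are within $R^{O(1)}\eta$ of $1/2$. Its rows $i,\dots,i+h-1$ are a basis for the vectors supported on $i,\dots,i+h$ and orthogonal to $y$. Thus $T=T'B$ for an $(h-1)$-band $T'$. Forward substitution in each row shows that $T'$ is within $R^{O(1)}\eta$ of $T_{h-1}$.

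After $k$ repetitions we have $T=B_1\cdots B_k$ with stochastic bidiagonal factors. Set $x^h=B_{h+1}\cdots B_k\psi$. ∎

*Proof of Lemma 5.* We apply a quantitative form of the phase argument of Wielandt (1950) to an exterior power of $A$. For complex $z$ and integer $r$, put $z^{[r]}=|z|(z/|z|)^r$, with $0^{[r]}=0$, and apply this map to vectors coordinatewise. A star denotes complex conjugation. Let $\epsilon=n^{-B}$ with $B$ a large constant, and suppose that $\delta\le\epsilon^{n+3}$. We will show that $f^{[1]},f^{[3]},\dots,f^{[2n+1]}$ are linearly independent, which is impossible in $\mathbb C^n$.

*Step 1: a cluster of singular values.* Write $Aa_i=\sigma_iOa_i$, where $(a_i)$ is a real orthonormal basis, $O$ is orthogonal and $\sigma_1\ge\dots\ge\sigma_n\ge0$. There is a $\Delta\in\{\epsilon,\dots,\epsilon^{n+1}\}$ such that no $|\sigma_i-1|$ lies in $(\epsilon\Delta,\Delta]$. Let $W$ be the complex span of the $a_i$ with $|\sigma_i-1|\le\epsilon\Delta$.

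Put $g=e^{\mathrm i\alpha}f$, so that $\|Af-g\|$ and $\|A^\top g-f\|$ are at most $\delta$. Write these two residuals in singular coordinates. Their difference gives $\|Of-g\|\le2\delta$. Their sum then shows that $f$ is within $O(\delta/\Delta)$ of $W$. Hence there is a unit vector $f'\in W$ with $\|f'-f\|+\|Of'-g\|=O(\epsilon)$.

Let $j$ be the first index in the cluster defining $W$, and put
$$\omega=a_1\wedge\dots\wedge a_{j-1},\qquad\omega'=Oa_1\wedge\dots\wedge Oa_{j-1},\qquad\mathcal A=\frac{\wedge^jA}{\sigma_1\cdots\sigma_j}.$$
In the standard basis, $\mathcal A$ has nonnegative entries, and its norm is one. Its singular values are at least $1-2\epsilon\Delta$ on $\omega\wedge W$ and at most $1-\Delta/2$ on the orthogonal complement. In particular, the unit vectors $\Psi=\omega\wedge f'$ and $\Psi'=\omega'\wedge Of'$ satisfy $\langle\Psi',\mathcal A\Psi\rangle\ge1-2\epsilon\Delta$.

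*Step 2: powers of the phases.* We have $\mathcal A\ge0$ entrywise, $\langle|\Psi'|,\mathcal A|\Psi|\rangle\le1$, and $1-\cos r\varphi\le r^2(1-\cos\varphi)$. For odd $r$, these give
$$1-\mathrm{Re}\langle\Psi'^{[r]},\mathcal A\Psi^{[r]}\rangle\le2r^2\epsilon\Delta.$$
Let $s_I$ be the singular values of $\mathcal A$, and let $x_I,y_I$ be the right and left singular coordinates of $\Psi^{[r]}$ and $\Psi'^{[r]}$. The left side equals
$$\tfrac12\sum_I\big\{(1-s_I)(|x_I|^2+|y_I|^2)+s_I|x_I-y_I|^2\big\}.$$
Define $f_r\in W$ by letting $\omega\wedge f_r$ be the projection of $\Psi^{[r]}$ on $\omega\wedge W$. Then $f_1=f'$, $f_{-1}=f'^*$, and for odd $|r|\le2n+1$,
$$\|\Psi^{[r]}-\omega\wedge f_r\|+\|\Psi'^{[r]}-\omega'\wedge Of_r\|=O(n\epsilon^{1/2}).\tag{14}$$

*Step 3: identification of $f_r$.* For $x,y\in W$ and $\kappa_i=\sum_{h<j}a_h(i)^2\in[0,1]$, we have
$$x(i)^*y(i)=\sum_{|I|=j}\{\mathbf 1(i\in I)-\kappa_i\}\,(\omega\wedge x)_I^*\,(\omega\wedge y)_I,$$
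where coordinates are now in the standard basis. To check this, write $\langle\omega\wedge x,\{\wedge^j(\mathrm{Id}+te_ie_i^\top)\}(\omega\wedge y)\rangle$ as a Gram determinant and differentiate at $t=0$.

The product $(\Psi_I^{[r]})^*\Psi_I^{[r']}$ depends on $r,r'$ only through $r'-r$. The identity and (14) therefore give
$$|f_r(i)|^2=|f'(i)|^2+O(n\epsilon^{1/2}),\qquad f_r(i)^*f_{r+2}(i)=f'(i)^2+O(n\epsilon^{1/2}).$$
If $|f'(i)|\le\epsilon^{1/8}$, the first relation gives $f_r(i)=O(\epsilon^{1/8})$. Otherwise, the two relations determine the modulus and each successive change of phase to within $O(n\epsilon^{1/4})$. Since $z\mapsto z^{[r]}$ is $|r|$-Lipschitz, we conclude that
$$\|f_r-f^{[r]}\|=O(n^3\epsilon^{1/8}).$$
The same argument with $\omega'$ and $\Psi'$ shows that $Of_r$ is within $O(n^3\epsilon^{1/8})$ of $g^{[r]}=e^{\mathrm ir\alpha}f^{[r]}$.

*Step 4: the contradiction.* Since $O$ preserves inner products,
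$$|1-e^{\mathrm i(r'-r)\alpha}|\,|\langle f^{[r]},f^{[r']}\rangle|=O(n^3\epsilon^{1/8}).$$
For distinct odd $r,r'\in[1,2n+1]$, the first factor is at least $c/n$, because $\alpha/\pi$ is a quadratic irrational. When $B$ is large, all these inner products therefore have modulus less than $1/n$. The Gram matrix of the $n+1$ unit vectors is then strictly diagonally dominant, so they are linearly independent. ∎
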